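# A Short Proof of the Image Convexity Theorems for Generalized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Mastroeni gave two sufficient conditions for the image convexity of a generalized system defined by a generalized subconvexlike mapping. The first concerns a convex, positively homogeneous target set with the free disposal property, when either the image space is finite dimensional and the origin is not in the relative interior of the target set, or the ordering cone has interior points. The second concerns locally convex spaces in which the closed target set is the negative of the closed ordering cone and the cone generated by the extended image is not dense. Both are obtained here by separating a point from one convex set. The proof uses no calculus of interiors, relative interiors or quasi relative interiors, and the quasi relative interior in the convexity assumption may be replaced by any nonempty subset of the ordering cone. Saddle point conditions for vector quasi optimization problems are recovered under the same kinds of assumptions.

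**Keywords** Image space · Generalized system · Linear separation · Generalized subconvexlikeness · Quasi relative interior

**Mathematics Subject Classification** 90C29 · 90C46

## 1 Introduction

In image space analysis, optimality is expressed by the impossibility of a generalized system, that is, by the disjointness of its image $\mathcal K$ and a target set $\mathcal H$ [1, 2]. The system is image convex when this disjointness implies that the two sets are linearly separable. The central results of Li and Mastroeni [3], their Theorems 4.2 and 4.3, give conditions for image convexity when $\operatorname{cone}\mathcal K+\operatorname{qri}\mathcal A$ is convex, where $\mathcal A$ is a convex cone and qri is the quasi relative interior of Borwein and Lewis [4].

The proofs in [3] treat three cases separately. They rely on a sum rule for relative interiors, on a formula of Breckner and Kassay for the interior of a sum [5, Lemma 2.5], and on closure identities of Zhou and Yang [6, Lemma 2.6]. Further propositions transfer the separation between the image, its extension, and the conic convex hull of the extension.

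In this paper, we give one short proof of both theorems that needs none of these results. It rests on two observations.

- If we add $-\mathcal H$ or $\mathcal A$ to the set that is assumed convex, the sum is still convex and contains rays in all the required directions. Hence $\mathcal A$ never has to be recovered from $\operatorname{qri}\mathcal A$.
- Under the assumptions of the first theorem, this sum misses every $h_0\in\mathcal H$ with $-h_0\notin\mathcal H$. Separating it from $h_0$, instead of the origin, makes it unnecessary to replace $\mathcal H$ by its interior or relative interior.

Separating convex sets and then letting a scalar tend to infinity is a classical technique in theorems of the alternative; see [7] and, for generalized convex mappings, [8, 9]. The convexity assumption is due to [8] for cones with interior points and to [6] in the form used here. Closely related alternative theorems are based on the convexity of $\operatorname{cl}\operatorname{cone}(\mathcal K+\mathcal A)$ [10], on the pointedness of $\operatorname{cone}(\mathcal K+\operatorname{int}\mathcal A)$ [11], and on the quasi relative interior [12]. Our contribution is the shorter derivation of the theorems of [3], of which we know no other proof in their full generality.

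Section 2 fixes the notation and states the separation theorem, the only external result used in the main proof. Section 3 contains that proof, followed by direct proofs of the variants and of the characterizations of linear separation given in [3]. Section 4 deduces the necessary saddle point conditions.

## 2 Preliminaries

Let $V$ be a real topological linear space with topological dual $V^*$. Finite dimensional spaces carry their usual topology, and locally convex spaces are Hausdorff. Cones contain the origin. For $M\subseteq V$, we put
$$\operatorname{cone}M:=\{tm:t\ge0,\ m\in M\},\qquad \operatorname{cone}_+M:=\{tm:t>0,\ m\in M\},$$
and we denote by $M^*$ the set of functionals in $V^*$ that are nonnegative on $M$.

Given a nonempty set $K\subseteq X$, a mapping $F:X\times Y\to V$ and nonempty sets $\mathcal H_y\subseteq V$, $y\in Y$, consider the generalized system
$$F(x;y)\in\mathcal H_y,\qquad x\in K. \tag{1}$$
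Its image is $\mathcal K_y:=F(K;y)$, and the extension of the image by a set $\mathcal A_y$ is $\mathcal E(\mathcal A_y):=\mathcal K_y+\mathcal A_y$. System (1) is *impossible* at $y$ if $\mathcal K_y\cap\mathcal H_y=\emptyset$.

**Definition 2.1** The sets $\mathcal K_y$ and $\mathcal H_y$ are *linearly separable* if some $\lambda\in V^*\setminus\{0\}$ is nonpositive on $\mathcal K_y-\mathcal H_y$. The separation is *proper* if $\lambda$ does not vanish identically on this set. System (1) is *image convex* if $\mathcal K_y$ and $\mathcal H_y$ are linearly separable at every $y$ at which (1) is impossible.

**Definition 2.2** (see [3, 4]) Let $V$ be locally convex and $z\in M\subseteq V$. We write $z\in\operatorname{qi}M$ if $\operatorname{cl}\operatorname{cone}(M-z)=V$, and $z\in\operatorname{qri}M$ if $\operatorname{cl}\operatorname{cone}(M-z)$ is a linear subspace. For convex $M$, these conditions mean, respectively, that the normal cone
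$$N_M(z):=\{\lambda\in V^*:\langle\lambda,m-z\rangle\le0,\ \forall m\in M\}$$
is $\{0\}$, and that it is a linear subspace.

In particular, for nonempty $M$,
$$0\notin\operatorname{qi}[\operatorname{cl}\operatorname{cone}M]\iff\operatorname{cl}\operatorname{cone}M\ne V. \tag{2}$$

**Definition 2.3** (see [3, Sect. 3]) Let $\mathcal A_y$ be a convex cone. The mapping $F(\cdot;y)$ is said to be

1. $\mathcal A_y$-*convexlike* on $K$ if $\mathcal K_y+\mathcal A_y$ is convex;
2. $\mathcal A_y$-*preconvexlike* on $K$ if $\operatorname{cone}_+\mathcal K_y+\mathcal A_y$ is convex;
3. $\mathcal A_y$-*subconvexlike* on $K$ if $\mathcal K_y+\operatorname{qri}\mathcal A_y$ is nonempty and convex;
4. *generalized* $\mathcal A_y$-*subconvexlike* on $K$ if $\operatorname{cone}\mathcal K_y+\operatorname{qri}\mathcal A_y$ is nonempty and convex.

We use the separation theorem in the following standard form; see [13, Sect. 11] and [14, Sect. 1.1].

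**Lemma 2.1** *Let $S\subseteq V$ be nonempty and convex.*

(a) *If $z\notin S$, and $V$ is finite dimensional or $\operatorname{int}S\ne\emptyset$, then some $\lambda\in V^*\setminus\{0\}$ satisfies $\langle\lambda,u\rangle\le\langle\lambda,z\rangle$ for all $u\in S$, with strict inequality for some $u\in S$.*

(b) *If $V$ is locally convex and $\operatorname{cl}S\ne V$, then some $\lambda\in V^*\setminus\{0\}$ is bounded above on $S$.*

## 3 Image Convexity of Generalized Systems

In this section, we prove the main theorem and then derive its variants. In the proofs and remarks, the parameter $y$ is fixed and omitted.

**Theorem 3.1** *Let system (1) be impossible at $y$. Let $\mathcal A_y$ be a convex cone and let $Q_y$ be a nonempty subset of $\mathcal A_y$ such that $\operatorname{cone}\mathcal K_y+Q_y$ is convex. Assume one of the following:*

(i) *$\mathcal H_y$ is convex, $\operatorname{cone}_+\mathcal H_y=\mathcal H_y$ and $\mathcal H_y-\mathcal A_y=\mathcal H_y$. Moreover, either $V$ is finite dimensional and $0\notin\operatorname{ri}\mathcal H_y$, or $\operatorname{int}\mathcal A_y\ne\emptyset$.*

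(ii) *$V$ is locally convex, $\operatorname{cl}\mathcal A_y=-\operatorname{cl}\mathcal H_y$ and $0\notin\operatorname{qi}[\operatorname{cl}\operatorname{cone}\mathcal E(\mathcal A_y)]$.*

*Then there exists $\lambda\in V^*\setminus\{0\}$ such that*
$$\langle\lambda,k\rangle\le0\le\langle\lambda,h\rangle,\qquad\forall k\in\mathcal K_y,\ \forall h\in\mathcal H_y. \tag{3}$$
*Consequently, (1) is image convex if these assumptions hold at every $y$ at which it is impossible.*

For $Q_y:=\operatorname{qri}\mathcal A_y$, case (i) is [3, Theorem 4.2] and case (ii) is [3, Theorem 4.3].

*Proof* Put $P:=-\mathcal H$ in case (i) and $P:=\mathcal A$ in case (ii). The set
$$S:=(\operatorname{cone}\mathcal K+Q)+P$$
is convex, being the sum of two convex sets.

It suffices to find $\lambda\in V^*\setminus\{0\}$ bounded above on $S$. Indeed, for $k\in\mathcal K$, $q\in Q$ and $p\in P$, the set $S$ contains $tk+q+p$ and $k+q+tp$ for all $t>0$. Letting $t\to+\infty$ gives $\langle\lambda,k\rangle\le0$ and $\langle\lambda,p\rangle\le0$. Since $-\mathcal H\subseteq\operatorname{cl}P$, (3) follows.

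(i) The set $\mathcal H$ is not a linear subspace. In the first alternative, this is because $0\notin\operatorname{ri}\mathcal H$. In the second, $\mathcal H=\mathcal H-\mathcal A$ has interior points, so if it were a subspace it would equal $V$ and meet $\mathcal K$. Since $\mathcal H$ is closed under sums and positive multiples, there is therefore $h_0\in\mathcal H$ with $-h_0\notin\mathcal H$.

Now $S\subseteq\operatorname{cone}\mathcal K-\mathcal H$, because $Q-\mathcal H\subseteq\mathcal A-\mathcal H=-\mathcal H$. If $h_0\in S$, then $tk=h_0+h$ for some $t\ge0$, $k\in\mathcal K$ and $h\in\mathcal H$. This gives $k\in\mathcal H$ if $t>0$, and $-h_0\in\mathcal H$ if $t=0$, both of which are false. Thus $h_0\notin S$. In the second alternative, $S$ has interior points, as it contains a translate of $-\mathcal H$. Lemma 2.1 (a) provides $\lambda$.

(ii) Every point of $S$ has the form $tk+a$ with $t\ge0$, $k\in\mathcal K$ and $a\in\mathcal A$. It is the limit of $s(k+a/s)\in\operatorname{cone}\mathcal E(\mathcal A)$ as $s\downarrow t$. By (2), $S$ is not dense, and Lemma 2.1 (b) provides $\lambda$. □

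The rest of the paper records consequences and variants. None of it is used in the proof above.

**Remark 3.1** In case (i), the separation obtained is proper. Otherwise, by (3), $\lambda$ would vanish on $\mathcal K$ and on $\mathcal H$. It would then vanish on $S$ and at $h_0$, against the strict inequality in Lemma 2.1 (a).

**Remark 3.2** Let $C$ be a convex cone in a locally convex space, and let $c\in C$. Then $N_C(c)=\{-\theta:\theta\in C^*,\ \langle\theta,c\rangle=0\}$. Hence $c\in\operatorname{qri}C$ iff every $\theta\in C^*$ that vanishes at $c$ vanishes on $C$. It follows that
$$\operatorname{qri}C+C=\operatorname{qri}C=\operatorname{cone}_+\operatorname{qri}C.$$
So $\operatorname{qri}C$ is convex. If it contains a point $q$, it is also dense in $C$, since it contains $c+\varepsilon q$ for all $c\in C$ and $\varepsilon>0$.

**Remark 3.3** Each property in Definition 2.3 implies the convexity assumption of Theorem 3.1, with $Q=\mathcal A$ for the first two and $Q=\operatorname{qri}\mathcal A$ for the last two. For the fourth there is nothing to prove. For the other three, the set
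$$B:=\operatorname{cone}_+\mathcal K+Q=\operatorname{cone}_+(\mathcal K+Q)$$
is convex and closed under positive multiples, so $B+B\subseteq B$. Also $B+Q\subseteq B$ and $Q+Q\subseteq Q$. Therefore $\operatorname{cone}\mathcal K+Q=B\cup Q$ is closed under sums and positive multiples, and hence convex.

**Remark 3.4** The variants stated in [3, Remark 4.2] follow from Lemma 2.1 in the same way. Suppose that $\mathcal K\cap\mathcal H=\emptyset$, that $\mathcal H$ is convex with $\mathcal H-\mathcal A=\mathcal H$, and that $V$ is finite dimensional or $\operatorname{int}\mathcal A\ne\emptyset$.

- If $F$ is convexlike or subconvexlike, take $Q$ as in Remark 3.3. The convex set $\mathcal K+Q-\mathcal H\subseteq\mathcal K-\mathcal H$ misses the origin. Lemma 2.1 (a) gives $\lambda\neq0$ with $\langle\lambda,k+\varepsilon q-h\rangle\le0$ for all $k\in\mathcal K$, $q\in Q$, $h\in\mathcal H$ and $\varepsilon>0$. Letting $\varepsilon\downarrow0$ yields linear separation, with no homogeneity assumption on $\mathcal H$.
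- If $F$ is preconvexlike and $\operatorname{cone}_+\mathcal H=\mathcal H$, the convex set $\operatorname{cone}_+\mathcal K+\mathcal A-\mathcal H=\operatorname{cone}_+\mathcal K-\mathcal H$ misses the origin and contains $\mathcal K-\mathcal H$. Lemma 2.1 (a) yields linear separation, without the assumption $0\notin\operatorname{ri}\mathcal H$.

The next result combines [3, Propositions 4.2 and 4.3]. Its first assertion is proved as in [3]. For the second, we replace the appeal to a proper separation theorem by an inspection of the normal cone.

**Proposition 3.1** *Let $V$ be locally convex, let $\operatorname{cl}\mathcal A_y=-\operatorname{cl}\mathcal H_y$, and put $M:=\operatorname{cone}\operatorname{conv}\mathcal E(\mathcal A_y)$. Then $\mathcal K_y$ and $\mathcal H_y$ are linearly separable iff $0\notin\operatorname{qi}M$, and properly linearly separable iff $0\notin\operatorname{qri}M$.*

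*Proof* By linearity and continuity, $\lambda\in N:=N_M(0)$ iff $\lambda\le0$ on $\mathcal K+\mathcal A$, and this holds iff $\lambda\le0$ on $\mathcal K-\mathcal H$. The separating functionals are thus the nonzero elements of $N$. The properly separating ones are the $\lambda\in N$ with $-\lambda\notin N$. The former exist iff $N\ne\{0\}$, and the latter exist iff the convex cone $N$ is not a subspace. □

## 4 Applications to Vector Quasi Optimization Problems

In this section, we recover [3, Theorems 5.1 and 5.2]. The passage from separation to a saddle point is the usual one, as in [3, Proposition 5.1].

Let $\mathcal Y$ and $\mathcal Z$ be locally convex spaces, $V:=\mathcal Y\times\mathcal Z$, $f:X\to\mathcal Y$ and $g:X\times X\to\mathcal Z$. Let $C(y)\subseteq\mathcal Y$ and $D(y)\subseteq\mathcal Z$ be closed convex cones with $\operatorname{qri}C(y)\ne\emptyset$. Consider the problem
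$$\min_{C(y)}f(x)\quad\text{s.t.}\quad x\in R(y):=\{x\in K:g(x,y)\in D(y)\},$$
and put
$$F(x;y):=(f(y)-f(x),\,g(x,y)),\qquad \mathcal H_y:=\operatorname{qri}C(y)\times D(y),\qquad \mathcal A_y:=-(C(y)\times D(y)).$$
A point $y\in R(y)$ is a *weak vector quasi minimum point* if (1) is impossible at $y$. The Lagrangian is
$$L_{y,\theta}(\mu,x):=\langle\theta,f(x)\rangle-\langle\mu,g(x,y)\rangle.$$

**Theorem 4.1** *Let $y\in R(y)$ be a weak vector quasi minimum point, and let $F(\cdot;y)$ have one of the four properties in Definition 2.3. Suppose that $V$ is finite dimensional, or that $C(y)$ and $D(y)$ both have interior points, or that $\operatorname{cl}\operatorname{cone}\mathcal E(\mathcal A_y)\ne V$. Then there exists a nonzero $(\theta^*,\mu^*)\in C(y)^*\times D(y)^*$ such that*
$$L_{y,\theta^*}(\mu,y)\le L_{y,\theta^*}(\mu^*,y)\le L_{y,\theta^*}(\mu^*,x),\qquad\forall(\mu,x)\in D(y)^*\times K.$$

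*Proof* By Remark 3.2, $\mathcal H_y$ is convex, $\operatorname{cone}_+\mathcal H_y=\mathcal H_y=\mathcal H_y-\mathcal A_y$, and $\operatorname{cl}\mathcal H_y=-\mathcal A_y$. Since $(0,g(y,y))=F(y;y)\notin\mathcal H_y$ and $g(y,y)\in D(y)$, we have $0\notin\operatorname{qri}C(y)$, and hence $0\notin\mathcal H_y$.

By Remark 3.3, Theorem 3.1 applies and gives a nonzero $\lambda=(\theta^*,\mu^*)$ satisfying (3). The second inequality in (3) extends to $\operatorname{cl}\mathcal H_y$, so $\theta^*\in C(y)^*$ and $\mu^*\in D(y)^*$. The first reads
$$\langle\theta^*,f(y)\rangle\le L_{y,\theta^*}(\mu^*,x),\qquad\forall x\in K.$$
Since $g(y,y)\in D(y)$, we also have
$$L_{y,\theta^*}(\mu,y)\le\langle\theta^*,f(y)\rangle,\qquad\forall\mu\in D(y)^*.$$
Taking $x=y$ and $\mu=\mu^*$ shows that $L_{y,\theta^*}(\mu^*,y)=\langle\theta^*,f(y)\rangle$, and both inequalities of the statement follow. □

## 5 Conclusions

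We have derived the two image convexity theorems of [3], under their original assumptions, from the separation of a point and a single convex set. The only properties of $\operatorname{qri}\mathcal A_y$ that the proof uses are that it is nonempty and contained in $\mathcal A_y$. The necessary saddle point conditions for vector quasi optimization problems follow directly. The sufficient optimality conditions of [3] and its results on dynamic variational inequalities have not been reconsidered here.
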